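\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}{\Box}
\newcommand{\di}{\Diamond}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\seq}{\Rightarrow}
\newcommand{\KA}{\mathrm{K(A)}}
\newcommand{\HK}{\mathrm{K(A_m)}}
\newcommand{\GK}{\mathrm{GK(A_m)}}
\newcommand{\con}[1]{(\mathrm{con}_{#1})}
\newcommand{\scr}[1]{(\mathrm{sc}_{#1})}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\Ax}{\mathrm{Ax}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of Division in a Real-Valued Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

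\begin{document}
\maketitle

\begin{abstract}
The calculi of Diaconescu, Metcalfe, and Schn\"uriger for the modal-multiplicative fragment of the real-valued modal logic $\KA$ contain a rule for dividing by each integer $k\ge2$. It is shown that no finite calculus is complete for this fragment if its axioms are valid and its rules preserve validity in each finite model. Indeed, with finitely many such rules, axioms are needed whose modal depth and number of variables are both arbitrarily large. A finite calculus does exist if one merely admissible rule is allowed. The same method shows that, with formulas and sequents written out in full, the worst-case size of a shortest cut-free derivation of a valid formula of length at most $n$ is $2^{2^{\Theta(n)}}$. It also yields valid formulas of length $O(\log N)$ whose derivations, even with cut, are at least as large as the greatest prime factor of $2^N-1$.
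\end{abstract}

\section{Introduction}

Modal logics whose connectives are continuous operations on real numbers have a simple Kripke semantics, but completeness theorems for them often depend on a rule with infinitely many premises. Such a rule is used by Hansoul and Teheux for \L ukasiewicz modal logic~\cite{HT}, and by Jankovec and Poiger for a pointed modal extension of Abelian logic~\cite{JP}. It is therefore of interest to know how simple a proof system for a logic of this kind can be, and how long its derivations must be.

Diaconescu, Metcalfe, and Schn\"uriger~\cite{DMS} avoid infinitary rules for a fragment of the logic $\KA$. In this \emph{modal-multiplicative fragment}, implication is subtraction of reals and $\bo$ is an infimum over accessible worlds. They give a complete axiom system $\HK$, a sequent calculus $\GK$ with cut-elimination, and an {\sc EXPTIME} decision procedure. Metcalfe and Tuyt later axiomatized the S5 counterparts of the fragment and of the full logic~\cite{MT}. Each rule of $\HK$ has finitely many premises, but there are infinitely many rules: for every $k\ge2$, a rule $\con k$ infers $\f$ from the sum of $k$ copies of $\f$. As noted in~\cite{DMS}, the algebras of this system do not form a variety.

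In the presence of lattice connectives these division rules are redundant, and the propositional multiplicative fragment does not need them either. One might therefore expect that they can be removed, or traded for a few further axioms or rules. To see the difficulty, consider the valid inequality
\[
\bo(x+y-z)+\bo(x-y+z)+\bo(-x+y+z)\ \le\ \bo x+\bo y+\bo z.
\]
Twice this inequality is the sum of three inequalities such as $\bo(x+y-z)+\bo(x-y+z)\le2\bo x$. These are arranged in a triangle, and each uses half of two summands on the left. It will follow from our results that the final division by $2$ cannot be avoided.

Our first contribution is a strong form of non-finite axiomatizability. Call a rule \emph{sound} if it preserves validity in each finite model, as all the rules of $\HK$ do. We prove that a complete calculus with valid axioms and finitely many rules, all sound, has for every $N$ an axiom with at least $N$ variables and modal depth at least $N$ (Theorem~\ref{t:nonfinite}). We also determine exactly which sets of rules $\con k$ suffice for $\HK$: every prime must divide one of the indices (Theorem~\ref{t:primes}). The soundness assumption cannot be dropped, since we give a finite calculus with one rule that preserves validity only in the logic as a whole (Theorem~\ref{t:finite}).

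Our second contribution concerns the size of derivations, with formulas and sequents written out in full. We construct valid formulas of length $O(\log N)$ that force a division by $2^N-1$. Their cut-free $\GK$-derivations are doubly exponential in their length. Their derivations in $\HK$, or in $\GK$ with cut, have size at least the greatest prime factor of $2^N-1$ (Theorem~\ref{t:lower}). The first bound is unconditional. The second is doubly exponential for infinitely many $N$ if, for instance, there are infinitely many Mersenne primes. We then prove a matching upper bound for cut-free derivations, and show that large prime factors are the only obstacle to singly exponential $\HK$-derivations (Theorem~\ref{t:upper}).

We know of no earlier lower bound of either kind for this fragment. Results excluding axiomatizations in finitely many variables are familiar for algebras of relations~\cite{And} and, closer to our setting, for max-plus algebra~\cite{AEI}. Exponential lower bounds for calculi with cut are known for classical modal logics~\cite{Hru} and for substructural logics~\cite{Jal}, where they rest on monotone circuit complexity. Our arguments rest instead on a counting invariant modulo $m$, suggested by the well-known failure of integrality on odd cycles in linear programming. The short formulas use repeated squaring with a single recursive occurrence, a device familiar from Fischer and Rabin~\cite{FR}.

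\section{The Modal-Multiplicative Fragment}

In this section we recall the definitions and results needed from~\cite{DMS}, and introduce two linear operations on formulas.

\subsection{Semantics and Calculi}

\emph{Formulas} are built from variables using $\to$ and $\bo$. We use additive notation. Fixing a variable $p_0$, we write $0$ for $p_0\to p_0$, $\p-\f$ for $\f\to\p$, $-\f$ for $\f\to0$, $\f+\p$ for $(-\f)\to\p$, and $\di\f$ for $-\bo(-\f)$. For $k\in\N$, $k\f$ is a sum of $k$ copies of $\f$. The \emph{length} of a formula is its number of symbols once these abbreviations are expanded. The \emph{size} of a derivation is the total length of the formula occurrences in it.

A \emph{model} is a finite non-empty set of worlds with an accessibility relation and a real value for each variable at each world. A \emph{dead end} is a world without successors, and a model is \emph{serial} if it has no dead ends. The value $\f(w)$ of $\f$ at $w$ is given by
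\[
(\f\to\p)(w)=\p(w)-\f(w),\qquad (\bo\f)(w)=\min\{\f(v): v\text{ is a successor of }w\},
\]
with $(\bo\f)(w)=0$ at a dead end. A formula is \emph{valid in a model} if it is non-negative at every world, and \emph{valid} if it is valid in every model. By~\cite[Lemma~2.1]{DMS}, this agrees with $\KA$-validity, and it suffices to check serial models.

A sequent $\Gamma\seq\Delta$ is a pair of finite multisets of formulas, interpreted as $\sum\Delta-\sum\Gamma$. We write $k\Gamma$ for $k$ copies of $\Gamma$, and $k[\f]$ for the multiset of $k$ copies of $\f$. The two calculi are shown in Figure~\ref{f:calculi}. Derivations are sequences of formulas in $\HK$ and trees of sequents in $\GK$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\[
\begin{array}{rl@{\qquad}rl}
\mathrm{(B)}&(\f\to\p)\to((\p\to\theta)\to(\f\to\theta))&\mathrm{(I)}&\f\to\f\\[2pt]
\mathrm{(C)}&(\f\to(\p\to\theta))\to(\p\to(\f\to\theta))&\mathrm{(A)}&((\f\to\p)\to\p)\to\f\\[2pt]
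\mathrm{(K)}&\bo(\f\to\p)\to(\bo\f\to\bo\p)&(\mathrm D_k)&\bo(k\f)\to k\bo\f
\end{array}
\]
\[
\frac{\f\quad\f\to\p}{\p}\,\mathrm{(mp)}\qquad\frac{\f}{\bo\f}\,\mathrm{(nec)}\qquad\frac{k\f}{\f}\,\con k
\]
\hrule
\[
\frac{}{\Delta\seq\Delta}\,\mathrm{(id)}\qquad
\frac{\Gamma,\f\seq\Delta\quad\Pi\seq\f,\Sigma}{\Gamma,\Pi\seq\Sigma,\Delta}\,\mathrm{(cut)}\qquad
\frac{\Gamma\seq\Delta\quad\Pi\seq\Sigma}{\Gamma,\Pi\seq\Sigma,\Delta}\,\mathrm{(mix)}
\]
\[
\frac{\Gamma,\p\seq\f,\Delta}{\Gamma,\f\to\p\seq\Delta}\qquad
\frac{\Gamma,\f\seq\p,\Delta}{\Gamma\seq\f\to\p,\Delta}\qquad
\frac{k\Gamma\seq k\Delta}{\Gamma\seq\Delta}\,\scr k\qquad
\frac{\Gamma\seq j[\f]}{\bo\Gamma\seq j[\bo\f]}\,(\bo_j)
\]
\end{minipage}}
\caption{The calculi $\HK$ (above) and $\GK$ (below), where $k\ge2$ and $j\ge0$}\label{f:calculi}
\end{figure}

\begin{thm}[{\cite[Proposition~4.3, Theorem~4.12, Lemmas~4.8 and~4.10]{DMS}}]\label{t:dms}\leavevmode
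\begin{enumerate}
\item[\rm(a)] $\HK$ derives exactly the valid formulas, and $\GK$ exactly the valid sequents.
\item[\rm(b)] Let $\bo\Gamma,\Pi\seq\Sigma,\bo\p_1,\dots,\bo\p_t$ be valid, where $\Pi,\Sigma$ consist of variables. Then $\Pi=\Sigma$, and for some $k\ge1$ there is a partition $k\Gamma=\Gamma_0\uplus\dots\uplus\Gamma_t$ such that $\Gamma_0\seq{}$ and $\Gamma_i\seq k[\p_i]$ $(1\le i\le t)$ are valid.
\end{enumerate}
\end{thm}

\subsection{Terms}

A \emph{term} is a formula taken modulo the laws of abelian groups, applied at any depth, with $\to$ read as subtraction. Terms form the free abelian group generated by the variables and the expressions $\bo u$, where $u$ is a term. Values and substitutions are well defined on terms, and we use the same notation for a formula and its term.

The axioms (B), (C), (I), (A) with (mp) axiomatize the implicational fragment of Abelian logic~\cite{MS}, and (K) and (nec) allow replacement of equivalents under $\bo$. Formulas with the same term are therefore provably equivalent without $(\mathrm D_k)$ or $\con k$. The formula $(\bo\f+\bo\p)\to\bo(\f+\p)$ is derivable by the same means.

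Define group endomorphisms $\ell$ and $L$ by setting, for each variable $x$ and term $u$,
\[
\ell x=x,\qquad \ell\bo u=0,\qquad Lx=0,\qquad L\bo u=u.
\]
We call $\ell\f$ the \emph{linear part} of $\f$. It gives the value of $\f$ at a dead end. If $\ell\f=0$, then the value of $\f$ at the root of a tree does not depend on the values of the variables at that root.

A model has \emph{height} at most $D$ if it has no path with $D+1$ edges. A formula is \emph{$D$-valid} if it is valid in all such models. The $D$-valid formulas are closed under substitution, sums, and $\bo$.

\begin{lem}\label{l:L}
Let $\f$ be $D$-valid and $0\le j\le D$.
\begin{enumerate}
\item[\rm(a)] $L^j\f$ is $(D-j)$-valid and has linear part $0$.
\item[\rm(b)] $L^j\sigma\f=\sigma L^j\f$ for every substitution $\sigma$.
\item[\rm(c)] If $w_{i+1}$ is the only successor of $w_i$ for each $i<j$, then $\f(w_0)=(L^j\f)(w_j)$.
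\end{enumerate}
\end{lem}
\begin{proof}
Evaluating at a single dead end shows that the linear form $\ell\f$ is never negative, so $\ell\f=0$. Thus $\f=\sum_l c_l\bo u_l$ and $L\f=\sum_l c_lu_l$, which gives (b) and (c) for $j=1$. Placing a new world before any given world in a model of height at most $D-1$ shows that $L\f$ is $(D-1)$-valid. The lemma follows by induction.
\end{proof}

\section{An Obstruction to Derivability}

We now generalize the triangle of the introduction. We build a model whose values lie in a union of subgroups of $\R$, together with a map to $\Z_m$ that is additive on each subgroup but does not extend additively to their sum. An inference that holds with equality in this model will only ever use one of the subgroups.

\subsection{Cycle Formulas and Their Models}\label{ss:cycle}

Fix $n\ge3$ and $m\ge2$, and read indices modulo $n$. For variables $x,q_1,\dots,q_n$, let
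\[
a_i=x+mq_i,\qquad b_i=a_{i+1}+q_i-q_{i+1},\qquad \gamma=\sum_{i=1}^n(\bo b_i-\bo a_i).
\]
Since $mb_i=a_i+(m-1)a_{i+1}$, each of the terms
\[
e_i=m\bo b_i-\bo a_i-(m-1)\bo a_{i+1}
\]
is valid. As $m\gamma=e_1+\dots+e_n$, so is $\gamma$.

Choose reals $\alpha_i$ and $\xi_{i,j}$ $(j\ne i)$, jointly linearly independent over $\Q$, with
\[
0<\alpha_i<1,\qquad 1<\xi_{i,i+1}<2,\qquad \xi_{i,j}>3\quad(j\ne i,i+1),
\]
and put $\delta_i=(\alpha_i-\alpha_{i+1})/m$. The model $\C$ has a root $r$ whose successors are dead ends $v_1,\dots,v_n$. We set
\[
x(v_i)=\alpha_{i+1}-m\xi_{i,i+1},\qquad q_i(v_i)=\xi_{i,i+1}+\delta_i,\qquad q_j(v_i)=\xi_{i,j}\quad(j\ne i),
\]
and let all other values of variables be $0$. Note that every $q_j(v_i)$ is positive.

The forms $a_i$, $a_{i+1}$, and $q_j$ $(j\neq i)$ are a basis of the rational span of $x,q_1,\dots,q_n$. Their values at $v_i$ are $\alpha_i$, $\alpha_{i+1}$, and $\xi_{i,j}$, so evaluation at $v_i$ is injective on this span. Also $a_j(v_i)>1$ for $j\ne i,i+1$. Hence $a_i$, $a_{i+1}$, and $b_i$ are all minimized at $v_i$, and
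\[
(\bo a_i)(r)=\alpha_i,\qquad(\bo b_i)(r)=\alpha_{i+1}+\delta_i,\qquad e_i(r)=\gamma(r)=0.
\]

Let $G_i\subseteq\R$ be the free abelian group with basis $\alpha_{i+1}$, $\delta_i$, and $\xi_{i,j}$ $(j\ne i)$. It contains $\alpha_i=\alpha_{i+1}+m\delta_i$. For $j\ne i$, the rational spans of $G_i$ and $G_j$ intersect in $\Q\alpha_i$, $\Q\alpha_{i+1}$, or $\{0\}$. Looking at the coefficient of $\alpha_{i+1}$ in the basis of $G_i$, we obtain
\begin{equation}\label{e:meet}
G_i\cap G_j\subseteq\Z\alpha_i\cup\Z\alpha_{i+1}\qquad(j\ne i).
\end{equation}
Define $h\colon G_1\cup\dots\cup G_n\to\Z_m$ to be the coefficient of $\delta_1$ modulo $m$ on $G_1$, and $0$ elsewhere. By~\eqref{e:meet}, $h$ vanishes on all of $G_j$ for $j\ne1$. So $h$ is additive on each $G_i$.

Call a world $w$ of any model \emph{adapted} if it has a successor and, for each successor $v$, the values of all terms at $v$ lie in a single group $G_i$. An adapted world determines a group homomorphism $\chi$ from terms to $\Z_m$, sending variables to $0$ and satisfying
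\[
\chi(\bo u)=h((\bo u)(w)).
\]
The root of $\C$ is adapted, and there $\chi(\gamma)=1$.

\subsection{The Invariant}

Call a term \emph{elementary} if it has the form $j\bo u-\sum_l\bo u_l$, where $j\ge0$ and $ju-\sum_lu_l$ is valid. Elementary terms are valid.

\begin{lem}\label{l:elementary}
If an elementary term $\theta$ vanishes at an adapted world $w$, then $\chi(\theta)=0$.
\end{lem}
\begin{proof}
Let $v$ be a successor of $w$ minimizing $u$. Then
\[
0=\theta(w)=\Big(ju-\sum_lu_l\Big)(v)+\sum_l\big(u_l(v)-(\bo u_l)(w)\big).
\]
The summands on the right are non-negative, so they all vanish. Since all values at $v$ lie in one group $G_i$, we get $\chi(\theta)=jh(u(v))-\sum_lh(u_l(v))=h(0)=0$.
\end{proof}

\begin{lem}\label{l:invariant}
Suppose that $\f(w)=0$ and $\chi(\f)=1$ at some adapted world $w$.
\begin{enumerate}
\item[\rm(a)] For each prime $p$ dividing $m$, every $\HK$-derivation of $\f$ uses $\con k$ for some multiple $k$ of $p$. Likewise, every $\GK$-derivation of ${}\seq\f$ applies $\scr k$ to a non-empty sequent for some multiple $k$ of $p$.
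\item[\rm(b)] If $\f$ has at most $t$ distinct outermost boxed subformulas, then every cut-free $\GK$-derivation of ${}\seq\f$ contains a sequent with at least $m^{1/t}$ formula occurrences.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Instances of (B), (C), (I), (A), and (id) have term $0$. Instances of (K) and $(\mathrm D_k)$ are elementary. So are the conclusions of (nec) and $(\bo_j)$ in a derivation, because their premises are valid. The rules (mp), (cut), and (mix) add terms, and the rules for $\to$ preserve them. By induction on the derivation, $M\f$ is a sum of elementary terms, where $M$ is a product of indices of division rules used in the derivation. Applications to the empty sequent can be ignored. Each of these elementary terms vanishes at $w$, since they are non-negative and their sum vanishes. Lemma~\ref{l:elementary} gives $\chi(M\f)=0$, so $m$ divides $M$.

(b) The elementary terms in (a) can be taken to be the conclusions of the lowermost applications of the rules $(\bo_j)$. In a cut-free derivation, these sequents consist of outermost boxed subformulas of $\f$. If each has at most $s$ formula occurrences, their terms are vectors in $\Z^t$ whose entries have absolute values summing to at most $s$. The term $\f$ lies in their rational span. Choose a basis of this span among them, and a non-zero maximal minor $M'$ of that basis. Then $|M'|\le s^t$, and by Cramer's rule $M'\f$ is an integer combination of the basis. Hence $\chi(M'\f)=0$, and $m\le|M'|\le s^t$.
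\end{proof}

\begin{exa}
For $n=3$ and $m=2$, substituting $b_1,b_2,b_3$ for $x,y,z$ in the inequality of the introduction gives the term $\gamma$. So that inequality cannot be derived in $\HK$ without a rule $\con k$ of even index.
\end{exa}

To handle arbitrary axioms, we show that a term on which the invariant fails must involve the whole cycle. For $\varepsilon>0$, let $\C_{i,\varepsilon}$ be obtained from $\C$ by increasing $q_i(v_i)$ by $\varepsilon$. This increases $a_i(v_i)$ by $m\varepsilon$ and changes no other value of $a_1,\dots,a_n$. In particular, $e_j$ vanishes at the root of $\C_{i,\varepsilon}$ for every $j\ne i$.

\begin{lem}\label{l:whole}
Let $\theta=\sum_lc_l\bo u_l$ be $1$-valid, and suppose that $\theta(r)=0$ and $\chi(\theta)\ne0$ in $\C$.
\begin{enumerate}
\item[\rm(a)] The forms $\ell u_l$ span a rational space of dimension at least $n-1$.
\item[\rm(b)] For each $i$ and all sufficiently small $\varepsilon>0$, $\theta$ is non-zero at the root of $\C_{i,\varepsilon}$.
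\end{enumerate}
\end{lem}
\begin{proof}
Let $f_l$ be obtained from $\ell u_l$ by deleting all variables other than $x,q_1,\dots,q_n$. Then $(\bo u_l)(r)=\min_if_l(v_i)$. Let $t_i$ be the sum of the $c_lf_l$ for which $v_i$ is the only minimizer of $f_l$. Call $f_l$ \emph{tied at $v_i$} if it is minimized at $v_i$ and at another successor of $r$. By~\eqref{e:meet} and the injectivity of evaluation at $v_i$, such a form is an integer multiple of $a_i$ or of $a_{i+1}$. It follows that
\begin{equation}\label{e:ties}
\chi(\theta)=h(t_1(v_1))\qquad\text{and}\qquad\sum_it_i(v_i)\in\Z\alpha_1+\dots+\Z\alpha_n.
\end{equation}

Fix $i$ and vary the numbers $\xi_{i,j}$ slightly. The forms tied at $v_i$ keep their values, so $\theta(r)$ changes by the same amount as $t_i(v_i)$. Since $\theta(r)$ starts at $0$ and cannot become negative, the linear function $t_i(v_i)$ does not depend on the $\xi_{i,j}$. Hence $t_i=\lambda_ia_i+\mu_ia_{i+1}$ for some $\lambda_i,\mu_i\in\Q$, and
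\[
t_i(v_i)=\lambda_i\alpha_i+\mu_i\alpha_{i+1}=(\lambda_i+\mu_i)\alpha_{i+1}+m\lambda_i\delta_i.
\]
This value belongs to $G_i$, so $\lambda_i+\mu_i\in\Z$. The first part of~\eqref{e:ties} gives $\lambda_1\notin\Z$, and the second gives $\mu_i+\lambda_{i+1}\in\Z$. Thus all the $\lambda_i$ are congruent modulo $\Z$, and none is $0$. As $a_1,\dots,a_n$ are linearly independent, so are $t_1,\dots,t_{n-1}$. This proves (a).

For (b), note that a negative multiple of $a_i$ is not minimized at $v_i$, because $a_i(v_{i+1})>a_i(v_i)$. So on passing to $\C_{i,\varepsilon}$, no form tied at $v_i$ decreases there, and its minimum is unchanged. For small $\varepsilon$, the value of $\theta$ at the root is therefore $m\lambda_i\varepsilon\ne0$.
\end{proof}

\section{Axiomatizations}

A \emph{calculus} consists of a set of axioms and a set of rules with finitely many premises each. Derivations may use any substitution instances of these. A calculus is \emph{complete} if it derives every valid formula. Recall that a rule is \emph{sound} if its conclusion is valid in every model in which its premises are valid. We first lift the obstruction to arbitrary modal depth, then reduce sound rules to axioms, and finally show that the soundness assumption is needed.

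\subsection{Lifting the Obstruction}

Let $p$ be a prime and $\Ax$ a set of $D$-valid formulas. Define $S_{p,D}(\Ax)$ to be the set of terms $\f$ such that, for some $k\ge1$ not divisible by $p$, $k\f$ is a sum of substitution instances of members of $\Ax$ and terms $\bo\pi$ with $\pi$ $D$-valid. This set consists of $D$-valid terms. It is closed under sums, under $\bo$, and under $\con k$ whenever $p$ does not divide $k$.

\begin{lem}\label{l:lift}
For each prime $p$, $n\ge3$, and $D\ge2$, there is a valid formula $\Theta$ with the following property. If $\Ax$ is a set of $D$-valid formulas and $\Theta\in S_{p,D}(\Ax)$, then some member of $\Ax$ has modal depth at least $D$ and at least $n-1$ variables.
\end{lem}
\begin{proof}
Use the notation of Section~\ref{ss:cycle} with $m=p$. Put $d=D-2$, take a new variable $y$, and let
\[
\f=\di^de_1,\qquad\rho=\bo^d(\gamma-e_1),\qquad u=py-\f,\qquad\Theta=\bo y+\bo((p-1)y+\rho)-\bo u.
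\]
The term $\f$ is valid. So is $\f'=p\rho+(p-1)\f$: in a serial model, it is at least the value of $p\gamma-e_1=e_2+\dots+e_n$ at a world that minimizes $\gamma-e_1$ among those reachable in $d$ steps. Now $py=u+\f$ and $p((p-1)y+\rho)=(p-1)u+\f'$. So $p\Theta$ always has the same value as
\begin{equation}\label{e:theta}
\bo(u+\f)+\bo((p-1)u+\f')-p\bo u,
\end{equation}
and $\Theta$ is valid. Moreover $L\Theta=\rho+\f$, so $L^{d+1}\Theta=\gamma$.

Suppose that $k\Theta=\beta_1+\dots+\beta_s$ as in the definition of $S_{p,D}(\Ax)$. By Lemma~\ref{l:L}, the terms $L^{d+1}\beta_j$ are $1$-valid and have linear part $0$. Their sum is $k\gamma$, so they all vanish at the root of $\C$. Since $\chi(k\gamma)\ne0$, there is a summand $\beta$ such that $\theta=L^{d+1}\beta$ satisfies $\chi(\theta)\ne0$. Lemma~\ref{l:whole} applies to $\theta$.

Assume first that $\beta=\bo\pi$ with $\pi$ $D$-valid, so that $\theta=L^d\pi$. Choose $\varepsilon>0$ such that $\theta$ is non-zero at the roots of both $\C_{2,\varepsilon}$ and $\C_{1,\varepsilon}$. Take disjoint copies of these models and put a chain of $d$ new worlds before each root. Call the resulting roots $w$ and $w'$, respectively. Then $\f(w)=0$ and $\f'(w')=0$, while $\pi(w)$ and $\pi(w')$ are non-zero by Lemma~\ref{l:L}(c). Change the value of $y$ at $w$ and $w'$ so that $u$ vanishes at both. This leaves the values of $\f$, $\f'$, and $\pi$ unchanged, as their linear parts are $0$.

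Now add a root with successors $w$ and $w'$. The resulting model has height $D$, and $\Theta$ vanishes at its root by~\eqref{e:theta}. All the $\beta_j$ are $D$-valid, so $\bo\pi$ vanishes there too. But then $\pi(w)=0$ or $\pi(w')=0$, a contradiction.

Hence $\beta=\sigma\p$ for some $\p\in\Ax$ and substitution $\sigma$. By Lemma~\ref{l:L}, we can write $L^{d+1}\p=\sum_lc_l\bo u_l$, using only variables of $\p$, and $\theta=\sum_lc_l\bo\sigma u_l$. Since $\theta\ne0$, the term $L^{d+1}\p$ is not a linear form, so $\p$ has modal depth at least $d+2=D$. Each $\ell\sigma u_l$ lies in the span of the forms $\ell\sigma z$, where $z$ is a variable of $\p$. By Lemma~\ref{l:whole}(a), there are at least $n-1$ such variables.
\end{proof}

\subsection{Sound Rules}

On models of bounded height, a sound rule can be replaced by one axiom and one division.

\begin{lem}\label{l:farkas}
For each sound rule $\f_1,\dots,\f_s/\p$ and each $D\in\N$, there are $k\ge1$ and $c_{ij}\in\N$ such that the following formula is $D$-valid:
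\[
k\p-\sum_{i=1}^s\sum_{j=0}^Dc_{ij}\bo^j\f_i.
\]
\end{lem}
\begin{proof}
Call a model a \emph{$D$-tree} if it is a tree whose leaves all have distance $D$ from the root. Each world in a model of height at most $D$ agrees on all formulas with the root of a $D$-tree. To see this, unravel the model and extend short branches by worlds at which all variables are $0$.

Let $Q$ be the set of vectors of values taken by $\p$ and the $\bo^j\f_i$ at roots of $D$-trees. Scaling valuations shows that $Q$ is closed under multiplication by non-negative reals. It is also closed under addition. Given two $D$-trees, form the $D$-tree of pairs of worlds at equal depth, with the product relation and the sum of the valuations. By induction on formulas, the value at a pair is the sum of the values at its components.

Keeping at each inner node one successor, together with a minimizing successor for each relevant boxed subformula, shows that finitely many frames produce all of $Q$. Fix such a frame and a choice of minimizers. The valuations compatible with this choice form a rational polyhedral cone, on which the vector of values is a rational linear function. So $Q$ is a finite union of cones with finitely many rational generators. Being closed under addition, it is itself such a cone.

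If all the $\bo^j\f_i$ are non-negative at the root of a $D$-tree, then the premises are valid in that tree, so $\p$ is non-negative at the root. By Farkas' lemma (see~\cite{Sch}), $\p$ dominates on $Q$ some non-negative rational combination of the $\bo^j\f_i$. It remains to clear denominators.
\end{proof}

\begin{thm}\label{t:nonfinite}
Suppose that a complete calculus has valid axioms and finitely many rules, all of them sound. Then for each $N$, it has an axiom with modal depth at least $N$ and at least $N$ variables. In particular, no finite calculus with valid axioms and sound rules is complete.
\end{thm}
\begin{proof}
Let $D=\max(N,2)$. For each rule $R$ of the calculus, Lemma~\ref{l:farkas} provides a number $k_R$ and a $D$-valid formula $\theta_R$. Choose a prime $p$ that divides no $k_R$. Choose $n\ge3$ so that $n-1$ exceeds both $N$ and the number of variables in each $\theta_R$. Let $\Ax$ consist of the axioms of the calculus and the formulas $\theta_R$.

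The set $S=S_{p,D}(\Ax)$ is closed under each rule $R=\f_1,\dots,\f_s/\p$. Indeed, if all the $\sigma\f_i$ are in $S$, then so is
\[
k_R\,\sigma\p=\sigma\theta_R+\sum_{i,j}c_{ij}\bo^j\sigma\f_i,
\]
and hence so is $\sigma\p$. By completeness, $S$ contains the formula $\Theta$ of Lemma~\ref{l:lift}. The member of $\Ax$ supplied by that lemma has too many variables to be one of the $\theta_R$, so it is the required axiom.
\end{proof}

This also restricts calculi for the full logic $\KA$, which has lattice connectives. If such a calculus is finite, with valid axioms and sound rules, then some valid formula in $\to$ and $\bo$ has no derivation in it that uses only these two connectives.

\begin{thm}\label{t:primes}
Let $P$ be a set of integers greater than $1$. The restriction of $\HK$ in which $\con k$ is allowed only for $k\in P$ is complete if and only if every prime divides a member of $P$. If it is incomplete, then for any fixed $N$ it remains so after adding as axioms all valid formulas that have modal depth at most $N$ or at most $N$ variables.
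\end{thm}
\begin{proof}
If $p$ divides $k$, then $k\f$ is derivable from $p\f$, so $\con k$ yields $\con p$. Each $\con k$ is in turn a composite of rules of prime index. So the condition is sufficient, by Theorem~\ref{t:dms}(a).

Suppose that the prime $p$ divides no member of $P$. We may assume that $N\ge1$. Let $\Ax$ consist of the added axioms, which then include those of $\HK$. Every derivable formula lies in $S_{p,N+1}(\Ax)$. By Lemma~\ref{l:lift} with $D=N+1$ and $n=N+2$, this set omits a valid formula.
\end{proof}

\subsection{A Finite Calculus with an Admissible Rule}

The system $\HK$ shows that Theorem~\ref{t:nonfinite} fails if infinitely many rules are allowed. The theorem also fails if rules need only preserve the set of valid formulas.

\begin{thm}\label{t:finite}
The calculus with axioms {\rm(B), (C), (I), (A), (K),} $(\mathrm D_2)$, and rules {\rm(mp), (nec),} and
\[
\frac{\bo\f+\bo\p}{\f}
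\]
derives exactly the valid formulas.
\end{thm}
\begin{proof}
Suppose that $\f(w)<0$ in some model. Add a root whose successors are $w$ and a dead end where all variables are $0$. At this root $\bo\f<0$ and $\bo\p\le0$. So the new rule leads from valid formulas to valid formulas.

For completeness, it suffices to recover $(\mathrm D_k)$ and $\con k$. Write $\le$ for derivable implication. Choosing $2^j\ge k$, we have
\[
\bo(k\f)+(2^j-k)\bo\f\ \le\ \bo(2^j\f)\ \le\ 2^j\bo\f,
\]
which gives $(\mathrm D_k)$. From $k\f$ we now derive in turn $\bo(k\f)$, $k\bo\f$, $\bo\f+\bo((k-1)\f)$, and $\f$.
\end{proof}

\section{The Size of Derivations}

The formula $\gamma$ is longer than the number $m$ by which it forces us to divide. In this section we compress it to length $O(\log\log m)$ for $m=2^N-1$. We then prove upper bounds for both calculi.

\subsection{Repeated Squaring}

Let $\osc\f=\di\f-\bo\f$, a valid formula. For valid $X$ and $Y$, define the valid formula
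\[
\dist(X,Y)=\osc(X-Y)+\bo(X+Y).
\]
For each successor $v$ of a world $w$,
\begin{equation}\label{e:dist}
|X(v)-Y(v)|\le\dist(X,Y)(w).
\end{equation}
Indeed, at a successor $v'$ minimizing $X+Y$ we have $|X-Y|\le X+Y$, and the values of $X-Y$ at $v$ and $v'$ differ by at most $\osc(X-Y)(w)$.

Take variables $y,y',z_1,z_2$ and put $A=\osc y$ and $B=\osc y'$. For $i=1,2$, let
\begin{gather*}
A_i=\bo(z_i+A)-\bo z_i,\qquad B_i=\bo(z_i+B)-\bo z_i,\\
J_i=\bo(3z_i+A+B)-\bo z_i-\bo(z_i+A)-\bo(z_i+B).
\end{gather*}
These formulas are valid. Informally, $z_i$ selects a successor, $A_i$ and $B_i$ read the values of $A$ and $B$ there, and $J_i$ bounds the error of the reading. Define $E_1=\dist(2A,B)$ and, for $N\ge1$ and $\iota\in\{0,1\}$,
\[
E_{2N+\iota}=\di E_N+\di(J_1+J_2)+\dist(A,A_1)+\dist(B_1,A_2)+\dist(2^\iota B_2,B).
\]
Each $E_N$ is valid, has length $O(1+\log N)$, and has at most $11$ outermost boxed subformulas.

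\begin{lem}\label{l:error}
If $v$ is a successor of $w$ in a serial model, then
\[
|A(v)-2^{-N}B(v)|\le2(1-2^{-N})E_N(w).
\]
\end{lem}
\begin{proof}
The case $N=1$ follows from~\eqref{e:dist}. Assume the claim for $N$, and put $t=2^{-N}$ and $t'=2^{-2N-\iota}$. Let $v'$ be a successor of $v$ minimizing $3z_i+A+B$. Let $\eta_0,\eta_1,\eta_2\ge0$ be the amounts by which $z_i$, $z_i+A$, and $z_i+B$ at $v'$ exceed their minima over the successors of $v$. Then $\eta_0+\eta_1+\eta_2=J_i(v)$ and
\[
(A-tB)(v')-(A_i-tB_i)(v)=\eta_1-(1-t)\eta_0-t\eta_2.
\]
By the induction hypothesis, $|A_i(v)-tB_i(v)|\le2(1-t)E_N(v)+J_i(v)$. Evaluate at $v$ the identity
\[
A-t'B=(A-A_1)+(A_1-tB_1)+t(B_1-A_2)+t(A_2-tB_2)+t'(2^\iota B_2-B).
\]
By~\eqref{e:dist}, its absolute value is at most $2(1-t^2)E_N(v)+(J_1+J_2)(v)$ plus the values at $w$ of the three $\dist$ formulas. Since $1\le2(1-t^2)\le2(1-t')$, this is at most $2(1-t')E_{2N+\iota}(w)$.
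\end{proof}

\begin{lem}\label{l:trees}
For $N\ge1$ and real $c\ge0$, there is a tree model $\T_N(c)$ with values in $\Z c$, whose frame depends only on $N$, such that:
\begin{enumerate}
\item[\rm(a)] $A=c$ and $B=2^Nc$ at its root.
\item[\rm(b)] Suppose that the successors of $w$ are a dead end and the roots of trees $\T_N(c)$, for possibly different $c$. Then every outermost boxed subformula of $E_N$ vanishes at $w$.
\end{enumerate}
Both statements hold for any values of the variables at these roots and at the dead end.
\end{lem}
\begin{proof}
The final assertion holds because $A$, $B$, and the formulas under the outermost boxes of $E_N$ have linear part $0$. In particular, they all vanish at dead ends. Note also that if valid $X$ and $Y$ agree at all successors of $w$, one of which is a dead end, then the three outermost boxes of $\dist(X,Y)$ vanish at $w$.

The root of $\T_1(c)$ has two dead ends as successors, with $(y,y')$ equal to $(0,0)$ and $(c,2c)$. Then (a) and (b) hold.

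The root of $\T_{2N+\iota}(c)$ has three successors: a dead end $w_0$, the root $w_1$ of $\T_N(c)$, and the root $w_2$ of $\T_N(2^Nc)$. Let $c'=2^{2N+\iota}c$. Set $(y,y')=(c,c')$ at $w_0$, and $(y,y')=(0,0)$ at $w_1$ and $w_2$. This gives (a). Set $z_i=0$ at $w_i$, and $z_i=c'$ at the other two successors. The values of $A$ and $B$ at the three successors lie in $[0,c']$, so $z_i$, $z_i+A$, and $z_i+B$ are all minimized at $w_i$. At the root we therefore have
\[
J_1=J_2=0,\qquad A_1=c=A,\qquad B_1=2^Nc=A_2,\qquad 2^\iota B_2=c'=B.
\]
Also $E_N=0$ at the root, by (b) for $N$. This gives (b) for $2N+\iota$.
\end{proof}

\subsection{Lower Bounds}

Let $P^+(k)$ denote the greatest prime factor of $k\ge2$.

\begin{thm}\label{t:lower}
For each $N\ge2$ there is a valid formula $\Phi_N$ of length $O(\log N)$ such that:
\begin{enumerate}
\item[\rm(a)] Every cut-free $\GK$-derivation of ${}\seq\Phi_N$ contains a sequent with at least $(2^N-1)^{1/39}$ formula occurrences.
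\item[\rm(b)] Every $\HK$-derivation of $\Phi_N$, and every $\GK$-derivation of ${}\seq\Phi_N$, has size at least $P^+(2^N-1)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $n=3$ and $m=2^N-1$. For $i=1,2,3$, take copies $A^i,B^i,E^i$ of $A,B,E_N$ in disjoint sets of new variables, and put
\[
a'_i=x+B^i-A^i,\qquad b'_i=a'_{i+1}+A^i-A^{i+1},\qquad\Phi_N=\sum_{i=1}^3(\bo b'_i-\bo a'_i+4E^i).
\]
This formula has length $O(\log N)$ and at most $6+33=39$ distinct outermost boxed subformulas.

To prove validity, fix a world $w$ of a serial model. On its successors, the function $d_i=A^i-(B^i-A^i)/m$ equals $(2^NA^i-B^i)/m$. So $|d_i|\le2E^i(w)$ by Lemma~\ref{l:error}. Also
\[
b'_i=\tfrac1m a'_i+\tfrac{m-1}m a'_{i+1}+d_i-d_{i+1}.
\]
Hence $\bo b'_i\ge\frac1m\bo a'_i+\frac{m-1}m\bo a'_{i+1}-2E^i-2E^{i+1}$ at $w$. Summing over $i$ gives $\Phi_N(w)\ge0$.

Next we extend the model $\C$. Make each $v_j$ the root of a copy of the frame of $\T_N(c)$. On this copy, interpret the $i$th set of new variables as in $\T_N(q_i(v_j))$. Give $r$ one further successor, a dead end at which $x$ is an integer multiple of $\alpha_1$ greater than $1$. Let all unspecified values be $0$. The values in the tree at $v_j$ lie in $G_j$, and those at the new dead end lie in $G_1$. So $r$ is adapted.

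At each $v_j$ we have $A^i=q_i$ and $B^i-A^i=mq_i$, and thus $a'_i=a_i$ and $b'_i=b_i$. At the new dead end, $a'_i$ and $b'_i$ exceed $1$. Hence $\bo a'_i$ and $\bo b'_i$ take at $r$ the values that $\bo a_i$ and $\bo b_i$ took in $\C$. By Lemma~\ref{l:trees}(b), the other outermost boxed subformulas of $\Phi_N$ vanish at $r$. Therefore $\Phi_N(r)=0$ and $\chi(\Phi_N)=1$.

Both claims now follow from Lemma~\ref{l:invariant}, since a premise of $\con k$, or a non-empty premise of $\scr k$, has at least $k$ symbols.
\end{proof}

\begin{exa}
The number $2^N-1$ is known to be prime for $N=136{,}279{,}841$. The corresponding formula $E_N$ is obtained in $27$ recursion steps, yet every $\HK$-derivation of $\Phi_N$ has more than $10^{41{,}000{,}000}$ symbols.
\end{exa}

\subsection{Upper Bounds}

We finish by showing that cut-free derivations need be no larger than doubly exponential, and that with cut only the prime factors of a denominator matter.

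\begin{thm}\label{t:upper}
From a valid formula $\f$ of length $n$, one can compute in time $2^{O(n)}$ an integer $k\ge2$, in binary, such that:
\begin{enumerate}
\item[\rm(a)] ${}\seq\f$ has a cut-free $\GK$-derivation of size $(2^nk)^{O(1)}$.
\item[\rm(b)] $\f$ has a $\HK$-derivation of size $(2^nP^+(k))^{O(1)}$.
\end{enumerate}
Consequently, over valid formulas of length at most $n$, the worst-case size of a shortest cut-free $\GK$-derivation is $2^{2^{\Theta(n)}}$.
\end{thm}
\begin{proof}
Let $O_j$ be the set of occurrences $o$ of boxed subformulas $\bo\p_o$ that lie under exactly $j$ boxes in $\f$. Let $s_o=\pm1$ be the polarity of $o$, which is reversed by each antecedent containing it. Let $O_{-1}=\{*\}$, with $\p_*=\f$ and $s_*=1$. For $o\in O_j$ with $j\ge0$, write $\hat o\in O_{j-1}$ for the occurrence immediately enclosing $o$.

Form a tree whose height is the modal depth of $\f$. An inner node at depth $j$ has one child for each positive $o\in O_j$, called its \emph{$o$-child}, and one \emph{spare} child. As $\prod_{j\ge0}(|O_j|+1)\le2^n$, the tree has $2^{O(n)}$ nodes. Introduce unknowns $\lambda(\nu,o)\ge0$ for $\nu$ at depth $j$ and $o\in O_{j-1}$. Require that $\lambda(\mathrm{root},*)=1$ and, for each $\nu$ at depth $j$:
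\begin{enumerate}
\item[(i)] $\sum_{o\in O_{j-1}}s_o\lambda(\nu,o)\,\ell\p_o=0$;
\item[(ii)] for $o\in O_j$, the sum of $\lambda(\nu',o)$ over the children $\nu'$ of $\nu$ is $\lambda(\nu,\hat o)$;
\item[(iii)] for positive $o\in O_j$, $\lambda(\nu',o)=0$ for each child $\nu'$ other than the $o$-child.
\end{enumerate}
Let $S_\nu$ be the sequent containing $\lambda(\nu,o)$ copies of each $\p_o$, on the right if $s_o=1$ and on the left otherwise. Rational multiplicities are understood by clearing denominators.

We construct a solution from the root downwards, keeping each $S_\nu$ valid. Decompose the implications in $S_\nu$ and apply Theorem~\ref{t:dms}(b). This gives (i) and a family of valid sequents. After rescaling, assign $\Gamma_0\seq{}$ to the spare child, and assign the sum of the sequents belonging to copies of $o$ to the $o$-child. Then (ii) and (iii) hold.

The system is thus a feasible linear program of size $2^{O(n)}$, and a rational solution can be found in time $2^{O(n)}$ (see~\cite{Sch}). Multiply this solution by a common denominator $k\ge2$. Now $\lambda(\mathrm{root},*)=k$, and by (ii) every $\lambda(\nu,o)$ is an integer between $0$ and $k$.

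(a) Derive the $S_\nu$ from the leaves upwards. Apply the appropriate box rule to the sequent of each child of $\nu$. Use (mix) to combine the results with an instance of (id) for the variables, which balance by (i). The rules for $\to$ then give $S_\nu$. This takes $(nk)^{O(1)}$ symbols per node. Finally, apply $\scr k$ at the root.

(b) A \emph{labelling} $c$ assigns to each node $\nu$ at depth $j$ an integer combination $c_\nu$ of variables of $\f$ and occurrences in $O_j$. We read $c_\nu$ as a formula, and read $\p_o$ for $o\in O_{j-1}$ as such a combination. Let $\|c\|$ be the sum of the absolute values of all coefficients. Define
\[
\langle c\rangle_\nu=c_\nu+\sum_{\nu'\text{ child of }\nu}\bo\langle c\rangle_{\nu'},\qquad\langle c\rangle=\langle c\rangle_{\mathrm{root}}.
\]
Sorting and cancelling the summands of a formula takes derivations of polynomial size. So induction on the tree, using (K), (nec), and $(\mathrm D_p)$, yields derivations of
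\begin{equation}\label{e:lab}
(\langle c\rangle+\langle c'\rangle)\to\langle c+c'\rangle\qquad\text{and}\qquad\langle pc\rangle\to p\langle c\rangle
\end{equation}
of size polynomial in $2^n$, $\|c\|$, $\|c'\|$, and $p$.

For a child $\nu'$ of a node $\nu$ at depth $j$, and $o\in O_j$, let $g_{\nu',o}$ be the labelling with $\p_o$ at $\nu'$, $-\bo\p_o$ at $\nu$, and $0$ elsewhere. Since $\bo0$ is provably equivalent to $0$, so is $\langle g_{\nu',o}\rangle$, by a derivation of size $2^{O(n)}$. Let $c^*$ have $\f$ at the root and $0$ elsewhere. Conditions (i) and (ii) say that
\[
kc^*+\sum_{\nu',o}s_o\lambda(\nu',o)\,g_{\nu',o}=0.
\]
Let $c$ be the sum of $c^*$ and all $g_{\nu',o}$ for which $\nu'$ is an $o$-child. Enumerating the $g_{\nu',o}$ as $g_l$ and using (iii), we get
\[
kc=\sum_l\kappa_lg_l\qquad\text{with integers }0\le\kappa_l\le k.
\]
By induction from the leaves, $\langle c\rangle_\nu$ is provably equivalent to $\p_o$ at an $o$-child, to $0$ at a spare child, and to $\f$ at the root. These derivations have size $2^{O(n)}$. It remains to derive $\langle c\rangle$.

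Factor $k=p_1\cdots p_t$ into primes, put $k_j=p_1\cdots p_j$, and let
\[
c^{j}=\frac1{k_j}\sum_l(\kappa_l\bmod k_j)\,g_l\qquad(0\le j\le t).
\]
Each $c^j$ has integer coefficients, because $\sum_l\kappa_lg_l$ is divisible by $k_j$. Also $\|c^j\|\le\sum_l\|g_l\|=2^{O(n)}$. For suitable integers $0\le d_{jl}<p_j$, we have
\[
c^0=0,\qquad p_jc^j=c^{j-1}+\sum_ld_{jl}g_l,\qquad c=c^t+\sum_{l:\,\kappa_l=k}g_l.
\]
So~\eqref{e:lab} and $\con{p_j}$ lead from $\langle c^{j-1}\rangle$ to $\langle c^j\rangle$ in size $(2^np_j)^{O(1)}$, and~\eqref{e:lab} leads from $\langle c^t\rangle$ to $\langle c\rangle$. As $t\le\log_2k\le2^{O(n)}$, this proves (b).

The final claim follows from (a) and Theorem~\ref{t:lower}(a).
\end{proof}

\section{Concluding Remarks}

The division rules of~\cite{DMS} reflect a property of the modal-multiplicative fragment itself. No finite set of sound rules can replace them, even together with all valid axioms of bounded depth or in boundedly many variables. Division also accounts for the doubly exponential size of cut-free derivations.

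We have not proved an unconditional doubly exponential bound for derivations with cut, and Theorem~\ref{t:upper}(b) indicates why this is difficult. Suppose that shortest $\HK$-derivations admit no bound of the form $2^{n^{O(1)}}$. Multiply the numbers $k$ of that theorem over all valid formulas of length $n$, up to renaming of variables. This takes deterministic time $T=2^{O(n\log n)}$, and the greatest prime factor of the result is not bounded by any polynomial in $T$. We know of no algorithm proved to have this property. The question is closely related to the deterministic construction of large primes~\cite{TCH}.

Several problems remain open. Theorems~\ref{t:nonfinite} and~\ref{t:finite} leave undecided the intermediate case of rules that preserve validity on each frame. Our models are trees, so further arguments are needed for the reflexive system mentioned in~\cite{DMS} and for the S5 system of~\cite{MT}. Finally, removing all division rules from $\HK$ yields a strictly weaker logic, and we do not know whether that logic is decidable.

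\end{document}
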